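# Total Positivity Makes Stochastic Reward States Learnable from Intermediate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with partially observed reward states (PORRL), intermediate feedback reduces the cost of the deterministic combination lock from exponential to polynomial in the horizon $H$. We ask when this gain holds for a *stochastic* internal state, such as a confidence level, that takes $U$ ordered values and is seen only through noisy bits. We show that it holds whenever the internal dynamics are totally positive. This covers all birth–death dynamics, with unknown rates that depend arbitrarily on time, state and action.

With $A$ actions and feedback at every step, optimistic maximum likelihood has regret $\sqrt{A^{U-1}T}$, up to factors polynomial in $H$ and the size of the observed MDP. The transition kernels need no rank, mixing or conditioning assumption. For every feedback schedule, we determine the exponent of $A$ up to an absolute constant factor.

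The required order of positivity is sharp. Nonnegative minors up to order $U-1$ suffice. With order $U-2\ge2$, or with stochastic monotonicity alone, the optimal regret is $T^{1-\Theta(1/\log A)}$. We also give guarantees for dueling feedback and for policies that react to feedback within an episode.

## 1 Introduction

A person reading a long answer forms an impression that rises and falls with the text. Kausik et al. (2024) model such impressions as hidden internal states in a PORMDP, and argue that intermediate feedback helps when these states evolve recursively. Their evidence is a combination lock with $H$ digits. It needs about $A^H$ episodes with final feedback and polynomially many with feedback at every step. Their guarantees assume that the internal state is a deterministic function of the history, and they compute the dimension that captures this gain only for the lock.

Randomness creates a new obstacle. One bit cannot distinguish a lukewarm rater from one who is equally likely to be pleased or displeased. With three internal states, a lock can hide in this difference for an entire episode, even if every state has a different reward and every step receives feedback.

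The theory of partially observable MDPs (POMDPs) usually excludes such examples by assuming that observations determine the distribution of the hidden state. With binary feedback and three or more states, that assumption can fail because of a single step that resets the rater's mood. This leads to our question:

> *Which stochastic internal states can be learned from intermediate feedback, and how often must the feedback arrive?*

Our answer rests on the geometry of the dynamics. Suppose the internal state moves along a line and passes through intermediate levels, at any speed. Then information about it that survives $U-1$ rounds of feedback must be visible in that feedback. The state can remain unidentifiable, but the unidentifiable part stops mattering.

**Contributions:**

- **Total positivity in place of observability.** In Section 3.1, we prove a quantitative form of this principle. Its constant does not depend on the transition kernels.
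- **The value of intermediate feedback.** In Section 3.2, we prove regret of order $\sqrt{A^WT}$, where $W$ is the longest wait for $U-1$ feedback signals. We prove a lower bound of order $\sqrt{A^{W/30}T}$ for every schedule. With $p$ evenly spaced signals, the exponent of $A$ is therefore $\Theta(\min\{H,UH/p\})$.
- **The exact order of positivity.** In Section 3.3, we establish the three regimes in Table 1.
- **Dueling feedback.** In Section 4, we obtain the same dependence on $A$ and $T$ when both trajectories in a duel have random internal states.

| Internal dynamics | Regret |
|---|---|
| Arbitrary | At least $\min\{T,\sqrt{A^HT}\}$ |
| Monotone, or $\mathrm{TP}_k$ with $2\le k\le U-2$ | $T^{1-\Theta(1/\log A)}$ |
| $\mathrm{TP}_{U-1}$, including birth–death dynamics | $A^{\Theta(U)}\sqrt T$ |

*Table 1: Regret with feedback at every step, for fixed $U\ge4$ and reward gap $1/(2U)$. Factors polynomial in $H,S,A$ and logarithmic in $T$ are omitted.*

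### 1.1 Related Work

**Internal states and intermediate feedback.** We build on the model of Kausik et al. (2024). Lin and Zhang (2024) study probabilistic reward machines whose state is observed. Kwon et al. (2023) learn hidden reward contexts without order or gap assumptions, but the context stays fixed during an episode. Chen et al. (2025) separate outcome feedback from per-step feedback for Markovian rewards. Wang et al. (2023) reduce preferences to rewards, at a cost governed by an eluder dimension.

**Partial observability.** General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). Tractable classes include revealing POMDPs (Liu et al., 2022), decodable POMDPs (Efroni et al., 2022), and well-conditioned predictive state representations (Liu et al., 2023; Chen et al., 2023a). Our models need not be revealing or decodable. Our key lemma derives a conditioning property of the third kind from signs of minors.

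Our algorithm is the optimistic maximum likelihood method of Liu et al. (2022). Expressing values through future observations follows Uehara et al. (2022). Hidden Markov models with distinct emissions are known to be identifiable when the transition matrix has full rank (Alexandrovich et al., 2016). Our kernels may be singular.

**Ordered POMDPs.** Monotonicity and total positivity are classical assumptions for planning in a known POMDP (Lovejoy, 1987; V. Krishnamurthy, 2016). To our knowledge, they have not been shown to make exploration tractable. We know of no earlier bound subexponential in $H$ for our classes when $U\ge3$.

## 2 Defining PORRL with Ordered Internal States

### 2.1 Ordered PORMDPs

**Definition 1.** An *ordered PORMDP* has $S$ observed states, $A\ge2$ actions, horizon $H$, internal states $1,\dots,U$ with $U\ge2$, and feedback steps $h_1<\dots<h_p$. The initial states $s_1,u_0$ are fixed. At step $h$, the agent observes $s_h$ and chooses $a_h$. Then
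$$u_h\sim K_{h,s_h,a_h}(u_{h-1},\cdot),\qquad s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h).$$
At step $h=h_j$, the agent receives a bit $o_j\sim\mathrm{Ber}(r_j(s_h,u_h))$. All draws use independent randomness. The rewards lie in $[0,1]$ and have *gap* $\gamma>0$:
$$r_j(s,u+1)-r_j(s,u)\ge\gamma .$$

Both $\mathbb P$ and $\theta=(K,r)$ are unknown, and $u_h$ is never observed. Some gap is needed, because otherwise intermediate feedback can carry no information.

We measure reward on the scale of the feedback probability. Under a nonlinear link $\sigma$, expected reward is generally unidentifiable when internal states are random, since a single bit reveals only $\mathbb E\,\sigma(r)$.

Set $h_0=0$ and $h_j=h_p$ for $j>p$. The longest wait for $m$ signals is
$$W_m=\max_{j\ge0}(h_{j+m}-h_j),\qquad\text{and we write }W=W_{U-1}.$$
Note that $W_{km}\le kW_m$. Feedback is *dense* if it arrives at every step, in which case $W\le U-1$.

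### 2.2 The Learning Problem

As in Kausik et al. (2024), a policy chooses $a_h$ from $s_h$ and the past states and actions. It does not use feedback from the current episode. We call a policy *reactive* if it may also use that feedback. The value and regret are
$$V(\pi)=\mathbb E_\pi\sum_{j=1}^p o_j,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_\pi V(\pi)-V(\pi_t)\Big).$$

The true parameter $\theta_\star$ lies in a known class $\Theta$. For finite $\Theta$, put $d_\Theta=\log(2|\Theta|)$. For infinite $\Theta$, all our upper bounds hold with $d_\Theta=\widetilde O(HSAU^2)$, by the discretization in Appendix A.1. In particular, $\Theta$ may contain every model satisfying the stated order condition.

### 2.3 A Stochastic but Tractable Class

**Definition 2.** A stochastic matrix is $\mathrm{TP}_k$ if all its minors of order at most $k$ are nonnegative. It is *totally positive* if all its minors are nonnegative. It is *monotone* if it maps nondecreasing column vectors to nondecreasing column vectors. A model has one of these properties if every $K_{h,s,a}$ does.

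Each property is preserved under products, and $\mathrm{TP}_2$ implies monotonicity. The following kernels are totally positive:

- A continuous-time birth–death process, with any rates and any duration (Karlin and McGregor, 1959). This is a finite-state version of drift–diffusion models of evidence accumulation (Ratcliff, 1978).
- Any nondecreasing deterministic update, including thresholding and the two-state combination lock.
- A reset to any distribution.

Two features make this class difficult. Identity kernels are allowed, so the first action can affect the last reward. Resets are also allowed, so no number of later observations need identify the current state distribution.

## 3 An Optimistic Algorithm for Cardinal Feedback

### 3.1 Information That Persists Is Visible

Fix a state–action trajectory $\tau$. Let $Q_j$ be the product of the internal kernels from step $h_j+1$ through step $h_{j+1}$. Let $R_j$ be the diagonal matrix with entries $r_j(s_{h_j},u)$, and put $D_j(1)=R_j$ and $D_j(0)=I-R_j$.

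Take $m=U-1$ consecutive pairs $(R_j,Q_j)$ and renumber them $1,\dots,m$. For a row vector $x\in\mathbb R^U$, define
$$\|x\|_{\rm fb}=\sum_{y\in\{0,1\}^m}\big|xD_1(y_1)Q_1\cdots D_m(y_m)Q_m\mathbf 1\big|.$$
If $x$ is the difference of two state distributions, this is the $\ell_1$ distance between the resulting laws of the $m$ feedback bits.

**Lemma 1 (Persistence implies visibility).** *Suppose the model is $\mathrm{TP}_{U-1}$ with gap $\gamma$, and put $C=(2/\gamma)^{U-1}$. For every $x$ and all choices $F_i\in\{I,D_i(0),D_i(1)\}$,*
$$\|xF_1Q_1\cdots F_mQ_m\|_1\le C\|x\|_{\rm fb}.$$
*Consequently, for every $w\in\mathbb R^U$ there is a function $\phi$ with $\|\phi\|_\infty\le C\|w\|_\infty$ and*
$$\mathbb E[\phi(o_1,\dots,o_m)\mid u_{h_1}=u]=(F_1Q_1\cdots F_mQ_mw)(u)\quad\text{for all }u.$$

The proof uses each bit to remove one sign change, as in Laguerre's proof of Descartes' rule of signs. Sign changes are counted after deleting zeros. We need the variation-diminishing theorem: *if all minors of a matrix $Q$ are nonnegative, then $zQ$ has no more sign changes than $z$* (Schoenberg, 1930; Karlin, 1968, Chapter 5).

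*Proof.* The same conclusion holds if $Q$ is only $\mathrm{TP}_{U-1}$ and $z$ has $s\le U-2$ sign changes. To see this, write $z=\pm(1,-1,1,\dots)B$, where $B$ has $s+1$ nonnegative rows supported on successive disjoint intervals. Each minor of $BQ$ is a nonnegative combination of minors of $Q$ of order at most $s+1$. The theorem therefore applies to $BQ$.

Next, fix $z$ and $R=\mathrm{diag}(r_1,\dots,r_U)$ with gap $\gamma$. There are $c<c'$ in $[0,1]$, with $c'-c\ge\gamma$, such that $z(R-cI)$ and $z(R-c'I)$ each have either no sign changes or fewer than $z$.

- If $z$ has no sign changes, take $c=0$ and $c'=1$.
- Otherwise, let $k$ be the last nonzero coordinate in its first run of equal signs, and take $c=r_k$ and $c'=r_{k+1}$. Either multiplier reverses the first run and preserves the later signs, apart from creating zeros.

Each $F_i$ equals $f(R_i)$ for an affine function $f$ with $|f|\le1$ on $[0,1]$. Moreover,
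$$f(R)=\frac{f(c')}{c'-c}(R-cI)-\frac{f(c)}{c'-c}(R-c'I).$$
By the triangle inequality, replacing $F_i$ by one of these two multipliers retains at least a fraction $\gamma/2$ of the $\ell_1$ norm of the entire product.

Make these replacements from left to right, choosing $c,c'$ for the vector that enters each factor. The result is
$$z=x(R_1-c_1I)Q_1\cdots(R_m-c_mI)Q_m,\qquad \|z\|_1\ge C^{-1}\|xF_1Q_1\cdots F_mQ_m\|_1.$$
The vector $x$ has at most $U-1=m$ sign changes. Each multiplier removes one if any remain, and no $Q_i$ adds one. So $z$ has no sign changes, and $\|z\|_1=|z\mathbf 1|$. Since $R_i-c_iI=\sum_y(y-c_i)D_i(y)$ and $|y-c_i|\le1$, we have $|z\mathbf 1|\le\|x\|_{\rm fb}$. This proves the inequality.

For the last claim, the inequality shows that $xF_1Q_1\cdots F_mQ_mw$ is a well-defined linear functional of the signed feedback law generated by $x$. Its norm with respect to $\ell_1$ is at most $C\|w\|_\infty$. A Hahn–Banach extension to all of $\mathbb R^{\{0,1\}^m}$ gives $\phi$. ∎

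The regret analysis needs only an approximate version of this conclusion.

**Definition 3.** Let $C\ge1$. A model is *$(m,C,\eta)$-legible* if, for every $\tau$, every $j$ with $1\le j\le p-m$, and every $w\in[-1,1]^U$, there is a function $\phi$ with $\|\phi\|_\infty\le C$ and
$$\Big|\mathbb E[\phi(o_j,\dots,o_{j+m-1})\mid u_{h_j}=u]-(Q_j\cdots Q_{j+m-1}w)(u)\Big|\le\eta\quad\text{for all }u.$$

By Lemma 1, every $\mathrm{TP}_{U-1}$ model is $(U-1,(2/\gamma)^{U-1},0)$-legible.

### 3.2 Regret and the Feedback Schedule

Let $k_\theta(o\mid\tau)$ be the probability of the feedback string $o$ when the internal chain is driven by the fixed trajectory $\tau$.

**Algorithm 1 (Optimistic maximum likelihood).** Put $\beta=\log(2|\Theta|T)$ and $\iota=\log(2HSAT^2)$. In episode $t$:

1. Compute $\mathcal L_t(\theta)=\sum_{i<t}\log k_\theta(o^i\mid\tau^i)$ and $\Theta_t=\{\theta:\mathcal L_t(\theta)\ge\max_{\theta'}\mathcal L_t(\theta')-\beta\}$.
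2. Let $\mathcal P_t$ contain the transition kernels whose $(h,s,a)$ row is within $\ell_1$ distance $2\sqrt{S\iota/\max\{1,N_t(h,s,a)\}}$ of its empirical estimate. Here $N_t$ counts past visits.
3. Choose $(\pi_t,\mathbb P_t,\theta_t)$ to maximize $V_{\mathbb P,\theta}(\pi)$ over all policies and over $\mathcal P_t\times\Theta_t$. Run $\pi_t$.

The algorithm does not use $m$, $C$ or $\eta$.

**Proposition 1 (Regret for legible models).** *If every model in $\Theta$ is $(m,C,\eta)$-legible, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(p^2U^2\big(CS\sqrt{A^{W_m}d_\Theta T}+\eta T\big)+pHS\sqrt{AT}\Big).$$

The proof is in Appendix A. Combining it with Lemma 1 gives our main guarantee.

**Theorem 1 (Regret under total positivity).** *If every model in $\Theta$ is $\mathrm{TP}_{U-1}$ with gap $\gamma$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(p^2U^2S\,(2/\gamma)^{U-1}\sqrt{A^{W}d_\Theta T}+pHS\sqrt{AT}\Big).$$

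Lemma 1 also allows the learner to compete with policies that infer the rater's state during the episode.

**Theorem 2 (Reactive policies).** *Under the same assumptions, an algorithm returns a reactive policy whose expected suboptimality among all reactive policies is at most $\varepsilon$, using*
$$\widetilde O\big(\mathrm{poly}(H,S,U)\,(4/\gamma)^{2U}A^Wd_\Theta/\varepsilon^2\big)\ \text{episodes}.$$

The proof is in Appendix B. The next result, proved in Appendix D.1, shows that $W$ is the right measure of a schedule.

**Theorem 3 (Lower bound for every schedule).** *Fix $U,A\ge2$, a feedback schedule and $T$. There is a class of totally positive models, with $S=1$, $\gamma=1/(2U)$ and $\log|\Theta|\le W\log A$, on which every algorithm has worst-case expected regret at least*
$$c_U\min\{T,\sqrt{A^{W/30}T}\}.$$
*The constant $c_U>0$ depends only on $U$.*

For fixed $U$ and $A$, sample complexity polynomial in $H$ is therefore possible exactly when the longest wait between signals is $O(\log H)$.

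**Remark 1 (Comparison to past results).** The combination lock has $U=2$ and $d_\Theta=O(H\log A)$. Dense feedback gives $W=1$, and final feedback gives $W=H$. These are the two endpoints in Proposition 1 of Kausik et al. (2024). General multi-step revealing POMDPs force regret $\Omega(T^{2/3})$ (Chen et al., 2023b). Theorem 1 attains $\sqrt T$ because Lemma 1 holds along every fixed action sequence, so non-reactive policies need no separate exploration.

### 3.3 How Much Order Is Needed?

Monotonicity says only that a more satisfied rater tends to remain more satisfied. It removes the exponential dependence on $H$, but does not give $\sqrt T$ regret.

**Theorem 4 (Weaker order conditions).** *Suppose feedback is dense.*

1. *If every model in $\Theta$ is monotone with gap $\gamma$, Algorithm 1 has expected regret*
$$\widetilde O\big(\mathrm{poly}(H,S,A,U)\sqrt{d_\Theta}\;T^{1-c/\log A}\big),\qquad c=\Omega(\gamma^4/U^6).$$
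2. *Let $U\ge4$ and $H\ge2+\log(2T)/\log A$. On $\mathrm{TP}_{U-2}$ models with $S=1$ and $\gamma=1/(2U)$, every algorithm has worst-case expected regret at least $c_UT^{1-c'_U/\log A}$, for constants $c_U,c'_U>0$.*
3. *With unrestricted kernels, $U=3$, $S=1$, $\gamma=1/4$ and $H\ge2$, the worst-case expected regret is $\Omega(\min\{T,\sqrt{A^HT}\})$.*

The proofs are in Appendices C and D.2. The models in part 2 are monotone, so parts 1 and 2 give the middle row of Table 1. Part 2 also shows that the order $U-1$ in Theorem 1 cannot be lowered.

## 4 From Cardinal to Dueling Feedback

In a duel, two non-reactive policies generate independent trajectories, each with its own internal chain. Let $\rho_j$ and $\rho'_j$ be their rewards at step $h_j$. We use the linear link
$$o_j\sim\mathrm{Ber}\big((1+\rho_j-\rho'_j)/2\big).$$
The dueling regret sums the average suboptimality of the two policies.

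The opponent's hidden state adds noise that is correlated over time. This affects exactly the correlations on which Lemma 1 relies. We hold the opponent fixed within epochs, as in the Doubler method of Ailon et al. (2014), and remove its contribution from every product of feedback bits.

**Theorem 5 (Dueling regret).** *Under the assumptions of Theorem 1, an algorithm has expected dueling regret*
$$\widetilde O\Big(p^2U^2S\,(12U/\gamma)^{U}\sqrt{A^Wd_\Theta T}+pHS\sqrt{AT}\Big).$$

The proof is in Appendix E.

## 5 Conclusions and Future Work

Intermediate feedback removes the exponential cost of the horizon for a broad class of stochastic internal states. Monotonicity suffices for this, and positivity of order $U-1$ is the threshold for $\sqrt T$ regret.

The results suggest two practical lessons within this model.

- Feedback should be spread out. The worst-case cost depends on the longest wait for $U-1$ signals.
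- Ratings from one episode should be modeled jointly. Our analysis recovers the persistent part of the rater's state from products of successive ratings.

Several questions remain open. Our exponents of $A$ agree only up to a constant factor, and we have not shown that the dependence on $\gamma$ is optimal. Algorithm 1 is not computationally efficient. Theorem 5 does not cover the Bradley–Terry link.

## Appendix A: Proofs for Legible Models

Write $\mathsf P^\pi_\theta$ for the law of an episode's data under $\pi$, $\theta$ and the true observed transitions. Unless marked otherwise, expectations are under the true model.

### A.1 Discretization and Confidence Sets

Suppose the learner uses $n$ episodes in total. Partition the entries of $(K,r)$ into intervals of width $1/(8HUn^2)$, and keep one member of $\Theta$ from each nonempty cell. The resulting class has log-cardinality $\widetilde O(HSAU^2)$ and inherits every order condition.

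A stepwise coupling shows that replacing $\theta_\star$ by its representative changes an episode's law by at most $1/n^2$ in total variation. Expected regret therefore changes by $O(p)$. We may assume that $\Theta$ is finite.

Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\ell_t(\theta)=\mathcal L_t(\theta)-\mathcal L_t(\theta_\star)$. Both
$$e^{\ell_t(\theta)}\qquad\text{and}\qquad\exp\Big(\tfrac12\ell_t(\theta)+\tfrac12\sum_{i<t}\mathsf H^2(\mathsf P^{\pi_i}_\theta,\mathsf P^{\pi_i}_{\theta_\star})\Big)$$
are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, they stay below $e^\beta$ for all $\theta,t$ with probability at least $1-1/T$. On this event,
$$\theta_\star\in\Theta_t,\qquad\sum_{i<t}\mathsf H^2(\mathsf P^{\pi_i}_\theta,\mathsf P^{\pi_i}_{\theta_\star})\le3\beta\quad\text{for all }\theta\in\Theta_t.\tag{1}$$

The empirical law of $N$ samples on $S$ points has $\ell_1$ error at least $x$ with probability at most $2^Se^{-Nx^2/2}$ (Weissman et al., 2003). Thus $\mathbb P_\star\in\mathcal P_t$ for all $t$, with probability at least $1-1/T$. The two failure events contribute $O(p)$ to expected regret, so we work outside them.

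Changing the observed transitions from $\mathbb P_\star$ to $\mathbb P_t$ changes the episode law, in total variation, by at most the expected sum of the row errors along the true trajectory. For each $h$,
$$\sum_t\max\{1,N_t(h,s_h^t,a_h^t)\}^{-1/2}\le3\sqrt{SAT}.$$
These total variation distances therefore have expected sum
$$\widetilde O(HS\sqrt{AT}).\tag{2}$$

### A.2 Bounding Errors within a Window

Fix $m$, $j\in\{0,\dots,p\}$ and $\zeta\ge0$. Window $j$ consists of the path and bits
$$\omega=\big(s_{h_j},(s_h,a_h)_{h_j<h\le h_{j+m}}\big),\qquad y=(o_j,\dots,o_{j+m}),$$
with nonexistent entries omitted. Let $O^\theta_\omega(\cdot\mid u)$ be the law of $y$ when the internal state at step $h_j$ is $u$ and the chain is driven by $\omega$. For $j=0$, use the fixed initial state for every $u$.

A *null test* for $(\theta,\omega)$ is a function $\psi$ of $y$, with values in $[-1,1]$, whose mean under each $O^\theta_\omega(\cdot\mid u)$ has absolute value at most $\zeta$. Define a seminorm on $\mathbb R^U$ by
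$$\|b\|_{\theta,\omega}=\max_{\psi\text{ null}}\Big|\sum_{u,y}b(u)\,O^{\theta_\star}_\omega(y\mid u)\,\psi(y)\Big|.$$

A *context* is a function $X$ of the episode's data that determines $\omega$ and has the following property. Under every $\theta$, the conditional law of $y$ given $X$ is a mixture of the laws $O^\theta_\omega(\cdot\mid u)$. Let $b_j=b_j(X)$ be the true mixing weights. For a non-reactive policy, $X=\tau$ is a context.

**Lemma 2.** *Suppose (1) holds, $\theta_t\in\Theta_t$, and $X$ is a context under each $\pi_t$. With $\kappa=S^2A^{W_m}$,*
$$\sum_{t=1}^T\mathbb E_{\pi_t}\|b_j\|_{\theta_t,\omega}=\widetilde O\big(U^2\sqrt{\kappa d_\Theta T}+U^2\zeta T\big).$$

The proof combines an elliptical potential (Abbasi-Yadkori et al., 2011) with a dominating measure, as in coverability arguments (Xie et al., 2023).

*Proof.* Write $b=b_j$. Each summand is at most one, so we may assume $\kappa\le T$.

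**Past errors.** Let $\Delta_\theta(X)$ be the $\ell_1$ distance between the conditional laws of $y$ under $\theta$ and $\theta_\star$. If $\theta$ gives $X$ probability zero, use any mixture as its conditional law. By the mixture property,
$$\|b\|_{\theta,\omega}\le\Delta_\theta(X)+\zeta.$$
The triangle inequality for $\mathsf H$ bounds the expected conditional $\mathsf H^2$ by four times the joint $\mathsf H^2$. Also $\|P-Q\|_1^2\le4\mathsf H^2(P,Q)$. Hence (1) and data processing give
$$\sum_{i<t}\mathbb E_{\pi_i}\Delta_{\theta_t}^2\le48\beta.$$

**A dominating measure.** Put
$$\mu(\omega)=\prod_{h_j<h<h_{j+m}}\mathbb P_{\star,h}(s_{h+1}\mid s_h,a_h).$$
Every policy produces $\omega$ with probability at most $\mu(\omega)$, and $\sum_\omega\mu(\omega)\le\kappa$. For each $\omega$ with $\mu(\omega)>0$, define
$$\nu_t=\frac{\mathbb E_{\pi_t}\mathbf 1_\omega}{\mu(\omega)},\qquad \Sigma_t=\frac{\mathbb E_{\pi_t}[\mathbf 1_\omega bb^\top]}{\mu(\omega)},\qquad q_t=\frac{\sum_{i<t}\mathbb E_{\pi_i}[\mathbf 1_\omega\Delta_{\theta_t}^2]}{\mu(\omega)},\qquad n=\sum_{t=1}^T\nu_t.$$
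Then $\nu_t\le1$, $\sum_\omega\mu q_t\le48\beta$ and $\sum_\omega\mu n=T$.

Set $\Lambda_t=I/\kappa+\sum_{i<t}\Sigma_i$, $g_t=\mathrm{tr}(\Lambda_t^{-1}\Sigma_t)$ and $\bar g_t=\min\{1,g_t\}$. Since $\det\Lambda_{t+1}\ge(1+g_t)\det\Lambda_t$,
$$\sum_t\bar g_t\le G:=2U\log(1+\kappa T).$$

**The current error.** The true conditional means of null tests for $(\theta_t,\omega)$ form a compact subset of $[-1,1]^U$. Such a set contains at most $U$ vectors that express every member with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Let $M$ have these vectors as rows. For every vector $b$,
$$\|b\|_{\theta_t,\omega}^2\le U\|Mb\|_2^2,\qquad\|Mb\|_2^2\le U\|b\|_{\theta_t,\omega}^2,\qquad\|M\|_F^2\le U^2.$$

Let $e_t=\mathbb E_{\pi_t}[\mathbf 1_\omega\|b\|_{\theta_t,\omega}]/\mu(\omega)$, which is at most one. Cauchy–Schwarz and $\Sigma_t\preceq g_t\Lambda_t$ give
$$e_t^2\le U\nu_tg_t\,\mathrm{tr}(M\Lambda_tM^\top)\le U^2\nu_tg_t\big(U/\kappa+2q_t+2\zeta^2n\big).$$
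Separating the cases $g_t\ge1$ and $g_t<1$,
$$e_t\le\bar g_t+U\sqrt{\bar g_t(U/\kappa+2q_t)}+U\zeta\sqrt{2\bar g_t\nu_tn}.$$
Multiply by $\mu(\omega)$ and sum. Apply Cauchy–Schwarz over $(t,\omega)$ to the second term, and over $t$ alone to the third. This gives
$$\sum_{t,\omega}\mu e_t\le\kappa G+U\sqrt{\kappa GT(U+96\beta)}+U\zeta T\sqrt{2G}.$$
Since $\kappa\le\sqrt{\kappa T}$, the lemma follows. ∎

### A.3 Proof of Proposition 1

Fix $\theta\in\Theta$ and $\tau$. Put
$$f_\theta(\tau)=\mathbb E_\theta\Big[\sum_io_i\,\Big|\,\tau\Big],\qquad v_j(u)=\mathbb E_\theta\Big[\sum_{i\ge j}o_i\,\Big|\,\tau,u_{h_j}=u\Big].$$
There is a function $\phi_j$ of $o_j,\dots,o_{j+m-1}$ with $|\phi_j|\le Cp$ whose conditional mean under $\theta$ is within $\eta p$ of $v_j(u)$, for every $u$. If $j+m>p$, take $\phi_j=\sum_{i\ge j}o_i$. Otherwise, take $o_j+\dots+o_{j+m-1}$ plus the function that Definition 3, rescaled, supplies for $v_{j+m}$.

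Set $\phi_{p+1}=0$ and
$$\psi_0=f_\theta(\tau)-\phi_1,\qquad\psi_j=\phi_j-o_j-\phi_{j+1}\quad(1\le j\le p).$$
By the Markov property of the internal chain, $\psi_j/(3Cp)$ is a null test for window $j$ with $\zeta=\eta/C$. The sum telescopes:
$$\sum_{j=0}^p\psi_j=f_\theta(\tau)-\sum_jo_j.$$
Taking true expectations given $\tau$ yields
$$|f_\theta(\tau)-f_{\theta_\star}(\tau)|\le3Cp\sum_{j=0}^p\|b_j\|_{\theta,\omega_j},\tag{3}$$
where $\omega_j$ is the path of window $j$.

By optimism, the regret in episode $t$ is at most $V_{\mathbb P_t,\theta_t}(\pi_t)-V(\pi_t)$. Replacing $\mathbb P_t$ by $\mathbb P_\star$ costs at most $p$ times (2) in total. Bound the remaining difference by (3), and apply Lemma 2 to each window. ∎

## Appendix B: Proof for Reactive Policies

Let $m=U-1$, $C=(2/\gamma)^m$ and $\zeta=0$. For a reactive policy $\pi$, let $\pi^{(j)}$ show $\pi$ the real bits $o_1,\dots,o_{j-1}$ and independent fair coins in place of all later bits. Put $\pi^{(0)}=\pi^{(1)}$. Under $\pi^{(j)}$, the trajectory through step $h_{j+m}$, together with $o_{<j}$, is a context for window $j$.

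In iteration $t$, compute an optimistic reactive policy $\pi_t$ as in Algorithm 1. Run $\pi_t^{(1)},\dots,\pi_t^{(p+1)}$, the last of which is $\pi_t$, and record the real feedback. After $T$ iterations, return a uniformly chosen $\pi_t$.

**One outcome.** Fix $\theta$, a trajectory $\tau$ and a string $z\in\{0,1\}^p$, and drive the internal chain by $\tau$. Let $w_j(u)$ be the probability under $\theta$ that $o_{\ge j}=z_{\ge j}$, given $u_{h_j}=u$. Put $w_j=\mathbf 1$ for $j>p$. The norms $\|w_j\|_\infty$ are nondecreasing in $j$.

Lemma 1, with $F_i=D_i(z_i)$, gives a function $\phi_j$ of $o_j,\dots,o_{j+m-1}$ with conditional mean $w_j$ and $|\phi_j|\le C\|w_{j+m}\|_\infty$. When $j+m>p$, take the indicator of $o_{\ge j}=z_{\ge j}$. Define
$$\psi_0=k_\theta(z\mid\tau)-\phi_1,\qquad\psi_j=\phi_j-\mathbf 1\{o_j=z_j\}\phi_{j+1},\qquad\phi_{p+1}=1.$$
Each $\psi_j$ has conditional mean zero under $\theta$ and is bounded by $2C\|w_{j+m+1}\|_\infty$. Moreover,
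$$\sum_{j=0}^p\mathbf 1\{o_{<j}=z_{<j}\}\psi_j=k_\theta(z\mid\tau)-\mathbf 1\{o=z\}.$$
Taking true expectations gives
$$|k_\theta-k_{\theta_\star}|(z\mid\tau)\le2C\sum_{j=0}^pk_{\theta_\star}(z_{<j}\mid\tau)\,\|b_j\|_{\theta,\omega_j}\sum_uw_{j+m+1}(u).$$

**Summing over outcomes.** The episode law factors as $\mathsf P^\pi_\theta(\tau,z)=\lambda^\pi(\tau\mid z)k_\theta(z\mid\tau)$, where $\lambda^\pi$ is the product of the action probabilities and observed transition probabilities. Multiply the last display by $\lambda^\pi$ and sum over $(\tau,z)$.

For fixed $j$ and $u$, the factors of $\lambda^\pi$ after step $h_{j+m}$, multiplied by $w_{j+m+1}(u)$, form a probability law on the remaining outcomes. They sum to one. Summing over the at most $U$ bits of $z$ in window $j$ gives at most $2^U$ times an expectation under $\pi^{(j)}$. Hence
$$\mathrm{TV}(\mathsf P^\pi_\theta,\mathsf P^\pi_{\theta_\star})\le CU2^U\sum_{j=0}^p\mathbb E_{\pi^{(j)}}\|b_j\|_{\theta,\omega_j}.\tag{4}$$

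**Conclusion.** The likelihood ratio of $(\mathbb P_t,\theta_t)$ to the truth is a product $XY$, with one factor for transitions and one for feedback. The total variation distance is
$$\mathbb E(1-XY)_+\le\mathbb E(1-X)_++\mathbb E(1-Y)_+.$$
Bound the first term by (2). Bound the second by (4), applying Lemma 2 to the episodes that run $\pi_t^{(j)}$. By optimism,
$$\mathbb E\sum_t\big(V^\star-V(\pi_t)\big)=\widetilde O\Big(p^2U^32^UCS\sqrt{A^Wd_\Theta T}+pHS\sqrt{AT}\Big).$$
Dividing by $T$ and solving for the number $(p+1)T$ of episodes proves Theorem 2. ∎

## Appendix C: Proof for Monotone Dynamics

**Lemma 3.** *There is an integer $m_0=O(U^6/\gamma^4)$ such that every monotone model with gap $\gamma$ is $(Lm_0,4U,2^{-L})$-legible for every integer $L\ge1$.*

*Proof.* Let $k=\lceil(64U^2/\gamma)^2\rceil$, $n=\lceil32U^2/\gamma^2\rceil$ and $m_0=kn$. Fix $\tau$. Let $X_1,\dots,X_{m_0+1}$ be the internal states at consecutive feedback steps, with $X_1$ uniform.

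**Nondecreasing functions.** Let $g$ be nondecreasing with values in $[0,1]$. Then
$$M_i=\mathbb E[g(X_{m_0+1})\mid X_i]=g_i(X_i)$$
is a martingale, and each $g_i$ is nondecreasing. Split $\{1,\dots,m_0\}$ into $k$ blocks of length $n$. Martingale increments are orthogonal, so some block $I$, starting at $a$, has $\mathbb E(M_i-M_a)^2\le1/k$ for all $i\in I$.

For each level $x\in[0,1]$, the gap allows us to choose $c_i(x)\in[-\gamma/2,1+\gamma/2]$ such that $r_i(u)-c_i(x)$ is at least $\gamma/2$ when $g_i(u)>x$, and at most $-\gamma/2$ otherwise. Define
$$\phi=\int_0^1\mathbf 1\Big\{\sum_{i\in I}(o_i-c_i(x))>0\Big\}\,dx.$$
Let $\xi(x)$ be the fraction of $i\in I$ with $\mathbf 1\{M_i>x\}\ne\mathbf 1\{M_a>x\}$. The average of $r_i(X_i)-c_i(x)$ over $I$ is at least $\gamma/2-2\xi(x)$ when $M_a>x$, and at most $-\gamma/2+2\xi(x)$ otherwise.

The integrand therefore equals $\mathbf 1\{M_a>x\}$ unless $\xi(x)>\gamma/8$ or the average of $o_i-r_i(X_i)$ has absolute value at least $\gamma/4$. Since $\int_0^1\xi=\frac1n\sum_{i\in I}|M_i-M_a|$, the inequalities of Markov and Chebyshev give
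$$\mathbb E|\phi-M_a|\le\frac8{\gamma\sqrt k}+\frac4{n\gamma^2}\le\frac1{4U^2}.$$
Conditioning on $X_1=u$ gives $|\mathbb E[\phi\mid X_1=u]-g_1(u)|\le1/(4U)$.

**General functions.** Write $w\in[-1,1]^U$ as
$$w=w(1)+\sum_{v\ge2}\big(w(v)-w(v-1)\big)\mathbf 1_{\{\cdot\,\ge v\}}.$$
Combining the functions for these thresholds gives a function bounded by $2U$, with error at most $1/2$.

**Iteration.** Take $L$ consecutive groups of $m_0$ signals. Apply the preceding step to the last group. Its error is a function of the state at the start of that group, bounded by $1/2$. Apply the step to this error in the preceding group, and continue backward. By the Markov property, the sum of the resulting functions has error at most $2^{-L}$. It is bounded by $2U(1+\frac12+\cdots)\le4U$. ∎

*Proof of Theorem 4, part 1.* Take $L=\lfloor\log T/(2m_0\log A)\rfloor$ and $c=(\log2)/(2m_0)$. Then $A^{Lm_0}\le\sqrt T$ and $2^{-L}\le2T^{-c/\log A}$. If $L=0$, the claim is trivial. Otherwise, Proposition 1 gives terms of order $T^{3/4}$, $T^{1-c/\log A}$ and $\sqrt T$. The second dominates. ∎

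## Appendix D: Proofs of the Lower Bounds

All constructions have $S=1$ and a secret action word among $N\ge2$ candidates. Every other word produces one common null law for the feedback. Outside the steps that read the word, the kernels reset the internal state.

We use the standard bandit argument. Suppose that, for all sufficiently small $\delta$, the secret word can be made to gain at least $c_1\delta$ in value, with KL divergence at most $c_2\delta^2$ from the null law to its law. Under the null, some word is played at most $T/N$ times in expectation. If that word is the secret, Pinsker's inequality bounds the expected fraction of episodes that play it by
$$1/N+\sqrt{c_2\delta^2T/(2N)}.$$
Choosing $\delta$ as a small multiple of $\min\{1,\sqrt{N/T}\}$ makes this at most $3/4$. The regret is then
$$\Omega\big(\min\{T,\sqrt{NT}\}\big).\tag{5}$$

Except in the last construction, rewards are $r(u)=\frac14+\frac{u-1}{2U}$.

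### D.1 Proof of Theorem 3

Let $\ell=\min\{p,\lfloor U/16\rfloor\}$. If $\ell\le1$, then $W\le30W_1$. In this case, use the two-state lock over the longest wait for one signal. It starts in state 2 with probability $\delta$ and in state 1 otherwise. Correct actions keep the state, and wrong actions send it to 1. Then (5) applies.

Now suppose $\ell\ge2$. Choose $\ell$ consecutive blocks of steps, each running from just after one signal (or the start) to the next, with total length $W_\ell\ge W/30$. The secret word specifies every action in these blocks. We will record progress along the word in the degree of a polynomial.

**Polynomials.** Let $n=8\ell$. Name the lowest $2n$ internal states $x\pm\frac14$, for *sites* $x=1,\dots,n$. The remaining states are never reached, and all kernels other than resets fix them.

Let $P_0=1,P_1,\dots,P_{n-1}$ be the orthonormal polynomials, with positive leading coefficients, for $\langle f,g\rangle=\frac1n\sum_xf(x)g(x)$. Define polynomials $\widetilde P_k$ and $G_k$ by
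$$\tfrac12\big[\widetilde P_k(x+\tfrac14)+\widetilde P_k(x-\tfrac14)\big]=P_k(x),\qquad G_k(x)=\tfrac12\big[\widetilde P_k(x+\tfrac14)-\widetilde P_k(x-\tfrac14)\big].$$
Averaging preserves degrees and leading coefficients, so $\widetilde P_k$ exists and has the same leading term as $P_k$. Also $G_0=0$, and $G_k$ has degree exactly $k-1$ for $k\ge1$.

For $d<n$, let $B_d$ send state $t$ to state $x-\frac14$ with probability
$$\frac1n\sum_{k=0}^d\epsilon^k\widetilde P_k(t)P_k(x).$$
Its rows sum to one. Consider a minor of order $q\le d+1$ on the columns $x-\frac14$. By Cauchy–Binet, its lowest-order term in $\epsilon$ is $\epsilon^{q(q-1)/2}$ times a positive multiple of two Vandermonde determinants. All other minors vanish. Thus $B_d$ is stochastic and totally positive for a small $\epsilon>0$ depending only on $U$.

**Dynamics.** Put $d_0=0$, $d_i=\ell+3i-2$ for $1\le i<\ell$, and $d_\ell=1$. Let
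$$w_i=\alpha_iP_{d_{i-1}+d_i-1},$$
where $\alpha_i\ne0$ is small enough that $|w_i|\le1$ on the sites. The indices are less than $n$.

The first block begins with a reset to a uniform site. Block $i$ then proceeds as follows.

1. From site $x$, move to $x\pm\frac14$ with probability $(1\pm w_i(x))/2$.
2. Each correct action keeps the state. Each wrong action redraws it uniformly within its site.
3. Apply $B_{d_i}$, and emit the feedback.

Operations 1 and 3 are composed into the kernels of the block's first and last steps. Operations 1 and 2 are block diagonal, with identity or nonnegative rank-one blocks. So every kernel is totally positive.

Let $\chi_i$ indicate that all actions in block $i$ are correct. The block transforms a density $f$, relative to the uniform law on sites, into
$$\sum_{k=0}^{d_i}\epsilon^k\langle f,P_k\rangle P_k+\chi_i\sum_{k=1}^{d_i}\epsilon^k\langle w_i,fG_k\rangle P_k.\tag{6}$$
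Call the second sum the *injected term*. To find the probability of a feedback string, start from $f=1$, alternate (6) with multiplication by the affine likelihood of each bit, and take the mean of the result.

**Wrong words have the null law.** For $1\le i<\ell$, we claim that after signal $i$ the density has degree at most $d_i+1$, and degree less than $d_i$ unless $\chi_1=\dots=\chi_i=1$.

The first assertion follows from (6). For the second, if $\chi_1=0$, the degree after the first signal is $1<d_1$. For $i\ge2$, suppose some action so far was wrong. Then either $\chi_i=0$, or by induction $\deg(fG_k)<d_{i-1}+d_i-1$ for every $k\le d_i$. In both cases the injected term vanishes. The degree after the signal is then at most $d_{i-1}+2<d_i$, proving the claim. The same reasoning shows that block $\ell$ injects nothing unless the whole word is correct.

Block 1 can inject only a multiple of $P_{\ell+1}$. A block with $1<i<\ell$ can inject only multiples of $P_k$ with $k\ge d_i-1>\ell$. These terms are orthogonal to all polynomials of degree at most $\ell$. The first sum in (6) preserves such orthogonality, and each affine multiplication lowers its order by at most one. After at most $\ell$ signals, these terms still have mean zero. Every wrong word therefore has the feedback law obtained when all $\chi_i=0$.

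**The secret word gains reward.** To compute mean rewards, apply (6) without the likelihood factors. After block $i<\ell$, the density has degree exactly $d_i$. Indeed, by induction $fG_{d_i}$ has the same degree as $w_i$, so their inner product is nonzero. The density has no $P_1$ component, so these signals have their null means.

The last block injects a nonzero multiple of $P_1$, proportional to $\alpha_\ell$. Choose the sign of $\alpha_\ell$ so that the last mean increases, and let $|\alpha_\ell|=\delta$. The gain is $c_1\delta$.

The feedback law is affine in $\delta$, equals the null at $\delta=0$, and gives each $\ell$-bit string probability at least $4^{-\ell}$. So the KL divergence is at most $c_2\delta^2$. Both constants can be chosen to depend only on $U$. Apply (5) with $N=A^{W_\ell}$. ∎

### D.2 Proof of Theorem 4, Parts 2 and 3

**Part 2.** Put $n=U-1$, and let $P_0,\dots,P_n$ be the orthonormal polynomials for the uniform law on the $U$ states. By the Cauchy–Binet argument above, for small $\epsilon$ every minor of order at most $U-2$ of
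$$K^0=\frac1U\sum_{k=0}^{n-2}\epsilon^kP_kP_k^\top$$
is strictly positive. Hence, for a small $\lambda\in(0,1)$ depending only on $U$, the matrices
$$K^1=K^0+\tfrac\lambda UP_nP_n^\top,\qquad K^2=K^0+\tfrac\lambda UP_nP_1^\top$$
are stochastic and $\mathrm{TP}_{U-2}$, and $1+\lambda P_n$ is a density.

Use a secret word of length $m=\max\{2,\lceil\log(2T)/\log A\rceil\}$. The first action resets the density to $1+\lambda P_n$ if it is correct, and to $1$ otherwise. Later wrong actions apply $K^0$. Later correct actions apply $K^1$, except the last, which applies $K^2$.

Fix a feedback string. Before each of the first $m-1$ signals, the unnormalized density is $g+\alpha P_n$ with $\deg g\le n-2$. Multiplication by an affine likelihood leaves $g$ orthogonal to $P_n$, and sends $P_n$ into the span of $P_{n-1}$ and $P_n$. So $g$ evolves independently of $\alpha$ and of the actions, and a wrong action sets $\alpha=0$ permanently. All wrong words therefore have the same feedback law.

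The secret word raises the mean of signal $m$ by $\lambda^m\langle P_1,r\rangle>0$ and leaves the other means unchanged. Since $A^m\ge2T$, some word is never played under the null with probability at least $1/2$. The same holds when that word is the secret. The expected regret is thus at least
$$\tfrac12T\lambda^m\langle P_1,r\rangle\ge c_UT^{1-\log(1/\lambda)/\log A}.$$

**Part 3.** This is a variant of the usual POMDP lock (Krishnamurthy et al., 2016). Take rewards $\frac14,\frac12,\frac34$ and start in state 1. Any wrong action leads to state 2, which is absorbing. From states 1 and 3, a correct action redraws the state uniformly from $\{1,3\}$. At the last step, it instead chooses state 3 with probability $\frac12+\delta$.

All feedback bits are independent and fair, except the last bit of the secret word, whose mean is $\frac12+\frac\delta2$. Apply (5) with $N=A^H$. ∎

## Appendix E: Proof for Dueling Feedback

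Use epochs of lengths $1,2,4,\dots$. In each epoch, the second policy $\bar\pi$ is the uniform mixture of the first policies from the preceding epoch. In the first epoch it is arbitrary. Choose the first policy by restarting Algorithm 1 with the dueling likelihood and the objective
$$V_{\mathbb P,\theta}(\pi)-V_{\mathbb P,\theta}(\bar\pi).$$
Both trajectories update the transition counts. The bounds (1) and (2) continue to hold, with (2) applied to each trajectory.

**Removing the opponent.** Fix $\theta$ and use the true observed transitions. For a set $J$ of feedback indices, let $\mu_\theta(J)=\mathbb E_{\theta,\bar\pi}\prod_{j\in J}\rho'_j$. Define $Z_\emptyset=1$ and
$$Z_I=\prod_{j\in I}(2o_j-1)-\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|}\mu_\theta(J)\,Z_{I\setminus J}.$$
Given both trajectories and both internal paths, the bits are independent and $2o_j-1$ has mean $\rho_j-\rho'_j$. Expanding the product and inducting on $|I|$ gives
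$$\mathbb E_\theta[Z_I\mid\text{first trajectory and its internal path}]=\prod_{j\in I}\rho_j.$$
We also have $|Z_I|\le2^kk!$ when $|I|=k$. This is immediate for $k\le1$. For $k\ge2$, induction gives $|Z_I|\le1+(e^{1/2}-1)2^kk!\le2^kk!$.

**Transferring the tests.** Let $m=U-1$ and $C=(2/\gamma)^m$. Expand each $\phi_j$ from Appendix A.3 in the monomials $\prod_{i\in I}o_i$. The absolute values of its coefficients sum to at most $3^mCp$. Replace each monomial by $Z_I$. The resulting function $\widehat\phi_j$ has the same conditional mean under $\theta$ and is bounded by $6^mm!\,Cp$.

Form $\psi_0,\dots,\psi_p$ as before, using $\widehat\phi_j$ and replacing $o_j$ by $Z_{\{j\}}$. Each has conditional mean zero under $\theta$. Their sum is
$$f_\theta(\tau)-V_{\mathbb P_\star,\theta}(\bar\pi)-\sum_j(2o_j-1).$$
Its true expectation is exactly the error of $\theta$ in the advantage $V(\pi)-V(\bar\pi)$.

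**Conclusion.** Define $O^\theta_\omega$ with the opponent integrated out. Within an epoch, the opponent has a fixed law and is independent of the first trajectory. So the first trajectory is a context, and the proof of Lemma 2 applies unchanged.

The first policy thus satisfies the bound of Theorem 1 in each epoch, with an extra factor $6^mm!\le(6U)^U$. The second policy's regret in an epoch is at most twice the first policy's regret in the preceding epoch. Summing over epochs proves Theorem 5. ∎
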